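# A complete class of nonparametric estimators for 2-mixing data, with an application to panel time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pointwise density estimation for a stationary time series under assumptions on pairs of observations only: a 2-mixing rate and an $L^p$ bound on the bivariate densities. Johannes and Subba Rao bounded the mean squared error of the kernel estimator in this setting. For $p<\infty$ we determine, up to constants and for every sample size, all the worst-case risks that a single estimator can attain simultaneously over the smoothness classes and 2-mixing rates. Every estimator is dominated, up to a constant, by a member of an explicit family of clipped kernel estimators.

It follows that an unknown mixing rate costs nothing when the smoothness is known. When the mixing rate is known and the smoothness is not, no estimator improves on a deterministic bandwidth. We also give a necessary and sufficient condition for adaptation when both are unknown. The main theorem extends to regression for panel time series with bounded responses.

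## 1 Introduction

Kernel estimation from dependent observations goes back at least to Rosenblatt (1970). For linear processes the effect of dependence can be read from the autocovariances, see Hall and Hart (1990). For nonlinear processes one may use 2-mixing, which restricts only the dependence between two observations. Bosq (1998) showed that the rate for independent data is retained when the 2-mixing coefficients decay quickly enough. Johannes and Subba Rao (2007), henceforth JS, bounded the mean squared error (MSE) for every polynomial rate of decay, and also treated regression and panel data. They left open whether their bounds are minimax, and how to choose the bandwidth when the mixing size is unknown.

Later work has produced data-driven estimators for dependent data. Asin and Johannes (2017) consider integrated risk under $\beta$-mixing. Bertin and Klutchnikoff (2017) and Bertin, Fermin and Padrino (2026) consider adaptive density and regression estimation under weak dependence. Lovas and Tukora (2026) give deviation bounds for median-of-means estimators under strong mixing. These results restrict the dependence between whole blocks of observations, so they do not say what is possible under 2-mixing.

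In this paper we answer both questions of JS by solving a more general problem. An estimator has one worst-case MSE for each smoothness and each 2-mixing rate, and we characterise the collections of MSEs that can be attained together. The minimax rate is the special case of a single class.

Several ingredients are borrowed. Comparing kernel estimators across bandwidths is due to Lepski (1990), and its formulation through intervals to Goldenshluger and Nemirovski (1997). The closest work in spirit is Liu and Gao (2019), on independent contaminated data. They use thresholds based on the bias, and show that one cannot adapt to both the smoothness and an arbitrary contamination. Our lower bound is a constrained risk argument in the manner of Brown and Low (1996). That pairwise independent sequences can behave very differently from independent ones is classical, see Janson (1988). The main new step is the construction of a series, with a prescribed 2-mixing rate, which with a suitable probability produces an independent sample from the wrong density.

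In Section 3 we state the main theorem, compare it with the bound of JS and derive its consequences for adaptation. In Section 4 we treat regression and panel time series. Apart from one short argument, the proofs are collected in the appendix.

## 2 Notation

We fix integers $d,r\ge1$, constants $\Delta,\Lambda>0$ and a point $z\in\mathbb R^d$. The maximum norm is denoted by $|\cdot|$.

**Definition 2.1.** A kernel of order $r$ is a bounded measurable function $K$ which vanishes outside $[-1/2,1/2]^d$, integrates to one and is orthogonal to all monomials of degree $1,\dots,r-1$. We put $K_b(x)=b^{-d}K(x/b)$.

**Definition 2.2.** For $0<s\le r$, the class $\mathfrak G_s$ consists of the $\lceil s\rceil-1$ times differentiable functions $g:\mathbb R^d\to[-\Lambda,\Lambda]$ such that
$$|g(y)-Q_x(y)|\le\Delta|y-x|^s\qquad\text{whenever }|y-x|\le1,$$
where $Q_x$ is the Taylor polynomial of $g$ at $x$ of degree $\lceil s\rceil-1$.

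We fix a kernel of order $r$ and put $B=\Delta\|K\|_1$. The two definitions give
$$\Big|\int K_b(y-z)g(y)\,dy-g(z)\Big|\le Bb^s,\qquad g\in\mathfrak G_s,\quad 0<b\le1.\tag{2.1}$$
Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,r,\Delta,\Lambda$ and $K$. We write $\wedge$ and $\vee$ for minimum and maximum, and $(f\otimes g)(x,y)=f(x)g(y)$.

## 3 Kernel density estimation

Let $Z_1,\dots,Z_T$ be observed from a stationary series in $\mathbb R^d$ with marginal density $f$. The kernel estimator of $f(z)$ is
$$\hat f_b=\frac1T\sum_{t=1}^TK_b(Z_t-z).$$
We describe the dependence by a triple $D=(\alpha,p,M)$. Here $\alpha_1\ge\alpha_2\ge\dots\ge0$ is arbitrary, $p\in[2,\infty]$ and $M\in(0,\infty]$. We put $q=1-2/p$.

**Assumption 3.1 (Mixing and joint densities).** For every $t\ge1$:

(i) $|P(E\cap E')-P(E)P(E')|\le\alpha_t$ for all $E\in\sigma(Z_0)$ and $E'\in\sigma(Z_t)$;

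(ii) if $M<\infty$, then $(Z_0,Z_t)$ has a density $f^{(0,t)}$ with $\|f^{(0,t)}-f\otimes f\|_p\le M$.

JS consider $\alpha_t=At^{-\mathfrak v}$ and $2<p<\infty$, and call $\mathfrak v$ the mixing size. The choice $\alpha\equiv0$ is pairwise independence. For an estimator $\tilde f$, that is, a measurable function of the sample, we define
$$R(\tilde f;s,D)=\sup\mathbb E|\tilde f-f(z)|^2.$$
The supremum is over all stationary series which satisfy Assumption 3.1 and have $f\in\mathfrak G_s$.

All the results are expressed through the function
$$V_D(b)=\frac1{Tb^{2d}}\sum_{t=0}^{T-1}\gamma_t(b),\qquad \gamma_0(b)=b^d,\qquad\gamma_t(b)=b^d\wedge Mb^{d(1+q)}\wedge\alpha_t\quad(t\ge1).\tag{3.1}$$
The first bound uses the covariance inequalities of Bosq (1998) and JS, keeping the smallest one at each lag.

**Proposition 3.1.** *Suppose Assumption 3.1 holds and $f\le\Lambda$. Then $\operatorname{var}(\hat f_b)\lesssim V_D(b)$ for $0<b\le1$. Hence $R(\hat f_b;s,D)\lesssim b^{2s}+V_D(b)$.*

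*Proof.* Let $Y_t=K((Z_t-z)/b)/\|K\|_\infty$. The Cauchy–Schwarz inequality gives $|\operatorname{cov}(Y_0,Y_t)|\le\Lambda b^d$. For $t\ge1$, Hölder's inequality on a set of measure $b^{2d}$ gives the bound $Mb^{2d(1-1/p)}=Mb^{d(1+q)}$. Two variables bounded by one have covariance at most four times their mixing coefficient in absolute value (Hall and Heyde, 1980, Theorem A.5), which gives the bound $4\alpha_t$. Now sum over the lags and use (2.1). □

Each $\gamma_t(b)/b^{2d}$ is a minimum of multiples of $b^{-d}$, $b^{-2d/p}$ and $b^{-2d}$. Therefore
$$(b'/b)^{2d/p}\le V_D(b)/V_D(b')\le(b'/b)^{2d},\qquad0<b\le b'\le1.\tag{3.2}$$
In particular $V_D$ is continuous and nonincreasing. Also $V_D(b)\ge1/(Tb^d)$. Let $b^*(s,D)$ be the solution of $b^{2s}=V_D(b)$ in $(0,1]$, or $1$ if there is none, and put $\varrho(s,D)=b^*(s,D)^{2s}$. By monotonicity,
$$b^{2s}\wedge V_D(b)\le\varrho(s,D)\le b^{2s}\vee V_D(b),\qquad0<b\le1.\tag{3.3}$$

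We now define the estimators. Let $\mathcal S\subset(0,r]$ be any nonempty set of smoothness values. A *schedule* is any function $\beta:\mathcal S\to(0,1]$.

**Definition 3.1 (Clipped estimator).** Let $J=\lceil\log_2T\rceil$. For $j=0,\dots,J$ put $b_j=2^{-j}$ and
$$\tau_j=B\sup\{b_j^\sigma:\ \sigma\in\mathcal S,\ \beta(\sigma)\le b_j\},\qquad\sup\emptyset=0.$$
Start from $\theta_{J+1}=0$. For $j=J,\dots,0$, let $\theta_j$ be the point of $[\hat f_{b_j}-\tau_j,\hat f_{b_j}+\tau_j]$ closest to $\theta_{j+1}$. The estimator $\hat f^\beta$ is the point of $[-\Lambda,\Lambda]$ closest to $\theta_0$.

This construction does not use $D$. Its risk is described by
$$\Psi_\beta(s,D)=\beta(s)^{2s}+\Phi_\beta(D),\qquad\Phi_\beta(D)=\sup_{\sigma\in\mathcal S}\big\{\varrho(\sigma,D)\wedge V_D(\beta(\sigma))\big\}.\tag{3.4}$$

**Theorem 3.2.** *Let $T\ge1$.*

*(i) For every schedule $\beta$,*
$$R(\hat f^\beta;s,D)\lesssim\big(p\wedge(J+1)\big)\,\Psi_\beta(s,D)\qquad\text{for all }s\in\mathcal S\text{ and all }D.$$

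*(ii) For every estimator $\tilde f$ there is a schedule $\beta$ such that*
$$R(\tilde f;s,D)\gtrsim\Psi_\beta(s,D)\qquad\text{for all }s\in\mathcal S\text{ and all }D.$$

*In particular, for every $\tilde f$ there is one clipped estimator with $R(\hat f^\beta;s,D)\lesssim p\,R(\tilde f;s,D)$ for all $s\in\mathcal S$ and all $D$ with $p<\infty$.*

**Remark 3.1.** The term $\Phi_\beta(D)$ has the following meaning. An estimator with error of order $\beta(\sigma)^\sigma$ on $\mathfrak G_\sigma$ must react to bumps of width $\beta(\sigma)$. A 2-mixing series can imitate such a bump however smooth its density is, so the resulting cost appears in every smoothness class.

**Remark 3.2.** If $p=\infty$, $M<\infty$ and $\alpha_t=At^{-\mathfrak v}$, the factor $J+1$ in (i) can be replaced by a constant depending on $A$, $M$ and $\mathfrak v$. This is proved in the appendix.

Taking $\mathcal S=\{s\}$ answers the two questions of JS.

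**Corollary 3.3.** *For all $s$, $D$ and $T$ we have $\inf_{\tilde f}R(\tilde f;s,D)\asymp\varrho(s,D)$. Moreover, the clipped estimator with $\mathcal S=\{s\}$ and $\beta(s)=T^{-1/(2s+d)}$ satisfies $R(\hat f^\beta;s,D)\lesssim p\,\varrho(s,D)$ for all $D$ with $p<\infty$.*

### 3.1 A comparison of the MSEs for polynomial mixing rates

**Corollary 3.4.** *Let $\alpha_t=At^{-\mathfrak v}$ with $A,\mathfrak v,M\in(0,\infty)$ fixed, and put $\kappa=1\vee\{2-(1+q)(1-1/\mathfrak v)\}$. As $T\to\infty$, with constants depending also on $s$ and $D$,*
$$\inf_{\tilde f}R(\tilde f;s,D)\asymp\begin{cases}T^{-2s/(2s+d\kappa)},&\mathfrak v>1,\\ (\log T/T)^{s/(s+d)},&\mathfrak v=1,\\ T^{-\mathfrak vs/(s+d)},&\mathfrak v<1.\end{cases}$$

Theorem 3.2 of JS, in the $d$-dimensional form of their appendix, needs a bandwidth depending on $\mathfrak v$ and $q$. It then gives $T^{-\mathfrak vs/(s+d)}$ for $\mathfrak v\le1$. For $\mathfrak v>1$ it gives $T^{-2s/(2s+d\kappa_0)}$, where $\kappa_0=1\vee\{2-q(\mathfrak v-1)\}$. The comparison is as follows.

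(i) For $1<\mathfrak v<1+1/q$ we have $\kappa<\kappa_0$, so their rate is not optimal. For $d=1$, $s=2$, $p=4$ and $\mathfrak v=2$, it improves from $T^{-8/11}$ to $T^{-16/21}$.

(ii) For $\mathfrak v<1$ and for $\mathfrak v\ge1+1/q$ their rate is minimax. The rate for independent data is attainable if and only if $\mathfrak v\ge1+1/q$.

(iii) For $\mathfrak v=1$, a bound which is uniform over the class needs the logarithm. It comes from $\sum_{t\le T}1/t$ and is missing in JS.

By Corollary 3.3 and Remark 3.2, one estimator attains all these rates without knowing $A$, $\mathfrak v$, $p$ or $M$.

### 3.2 The MSE when the smoothness is unknown

For independent data, pointwise adaptation to the smoothness costs only a logarithmic factor (Lepski, 1990; Brown and Low, 1996). This is no longer true under 2-mixing, however fast the coefficients decay.

**Corollary 3.5.** *For every $D$, $T$ and estimator $\tilde f$, there is a deterministic $b\in(0,1]$ such that*
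$$R(\tilde f;s,D)\gtrsim1\wedge\{b^{2s}+V_D(b)\}\qquad\text{for all }s\in(0,r].$$
*Thus $\hat f_b$, truncated to $[-\Lambda,\Lambda]$, is as good as $\tilde f$ up to a constant on every smoothness class.*

For example, let the observations be pairwise independent, so that $V_D(b)=1/(Tb^d)$. If an estimator has risk $O(T^{-a})$ on $\mathfrak G_s$ for some $a>0$, then its risk on every $\mathfrak G_{s'}$ is at least of order $T^{-1+ad/(2s)}$. An estimator which is rate optimal on $\mathfrak G_s$ therefore gains nothing from additional smoothness.

If the smoothness and the dependence vary together, adaptation can be possible again.

**Corollary 3.6.** *Let $\Theta$ be a fixed finite set of pairs $(s,D)$, each with $p<\infty$ and $\alpha_t\to0$. There are estimators with $R(\tilde f_T;s,D)=O(\varrho(s,D))$ for all $(s,D)\in\Theta$ if and only if*
$$b^*(s',D')=O\big(b^*(s,D)\big)\qquad\text{whenever }(s,D),(s',D')\in\Theta\text{ and }s<s'.\tag{3.5}$$

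For mixing sizes greater than one, (3.5) reads $2s'+d\kappa'\le2s+d\kappa$. So the rougher class must come with sufficiently stronger dependence. For $d=1$ and $p=2$, one can adapt without loss between $(s,\mathfrak v)=(1,2)$ and $(9/8,4)$, but not between $(1,2)$ and $(9/8,2)$.

## 4 Nonparametric regression and panel time series

We now observe $(X_{t,i},Z_{t,i})$ for $t=1,\dots,T$ and individuals $i=1,\dots,N$. The panel is stationary in $t$, and
$$\mathbb E[X_{t,i}\mid Z_{t,i}]=\varphi(Z_{t,i}).$$
Ordinary regression is the case $N=1$. Let $f_i$ be the density of $Z_{t,i}$ and put $g_i=\varphi f_i$. We fix $h\in(0,h_0]$, where $h_0=h_0(d,r,\Delta,\Lambda)>0$ is chosen in the appendix. Constants may now also depend on $h$.

The dependence is described by $D=(\alpha,\alpha',p,M)$. Here $\alpha'_0\ge\alpha'_1\ge\dots\ge0$ controls the dependence between individuals, and $\alpha'_t\le\alpha_t$ for $t\ge1$.

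**Assumption 4.1 (Densities, responses and mixing).**

(i) For all $i$ we have $f_i,g_i\in\mathfrak G_s$, $f_i(z)\ge h$ and $|X_{t,i}|\le1$.

(ii) Let $(X,Z)$ and $(X',Z')$ be the observations at distinct sites $(t,i)$ and $(t',i')$. Their mixing coefficient is at most $\alpha_{|t-t'|}$ if $i=i'$, and at most $\alpha'_{|t-t'|}$ otherwise.

(iii) If $M<\infty$, then each such $(Z,Z')$ has a density $f_{Z,Z'}$, and the functions
$$F=f_{Z,Z'}-f_i\otimes f_{i'},\qquad G=\mathbb E[XX'\mid(Z,Z')=\cdot\,]\,f_{Z,Z'}-g_i\otimes g_{i'}$$
have $L^p$ norm at most $M$.

In this section $R$ is the worst-case MSE for $\varphi(z)$ under Assumption 4.1. We put $J=\lceil\log_2(NT)\rceil$ and
$$V_D(b)=\frac1{Tb^{2d}}\sum_{t=0}^{T-1}\Big\{\frac{\gamma_t(b)}N+\gamma'_t(b)\Big\},\qquad\gamma'_t(b)=b^d\wedge Mb^{d(1+q)}\wedge\alpha'_t,\tag{4.1}$$
and form $\varrho$ and $\Psi_\beta$ from this function. Applying Definition 3.1 to
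$$\hat g_b=\frac1{NT}\sum_{t,i}X_{t,i}K_b(Z_{t,i}-z)\qquad\text{and}\qquad\hat f_b=\frac1{NT}\sum_{t,i}K_b(Z_{t,i}-z)$$
gives $\hat g^\beta$ and $\hat f^\beta$. The estimator of $\varphi(z)$ is $\hat\varphi^\beta=\hat g^\beta/(\hat f^\beta\vee h)$.

**Theorem 4.1.** *For all $N,T\ge1$, both parts of Theorem 3.2 hold for the estimation of $\varphi(z)$, with $\hat\varphi^\beta$ in place of $\hat f^\beta$. Corollary 3.3 also holds, with $\beta(s)=(NT)^{-1/(2s+d)}$.*

**Corollary 4.2.** *Let $\alpha'_t=A(1+t)^{-\mathfrak u}$ with $A,M\in(0,\infty)$ and $\mathfrak u>1$ fixed, and put $\bar\kappa=2-(1+q)(1-1/\mathfrak u)$. If $N\ge T^{(2s+d)/(2s+d\bar\kappa)}$, then the minimax MSE is of order $T^{-2s/(2s+d\bar\kappa)}$ as $T\to\infty$, whatever the sequence $\alpha\ge\alpha'$.*

The bound in Theorem 5.1 of JS contains $b^{2s}+T^{-1}b^{-d}$, so it is never better than $T^{-2s/(2s+d)}$. Corollary 4.2 shows that a large panel gives a strictly faster rate exactly when $\mathfrak u>1+1/q$.

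**Remark 4.1.** The upper bound extends to unbounded responses with $\mathbb E[|X_{t,i}|^m\mid Z_{t,i}=\cdot\,]f_i\le\Lambda$ for some $m>2$. In (4.1), replace $\alpha_t$ by $b^{2d/m}\alpha_t^{1-2/m}$, and likewise $\alpha'_t$. This preserves (3.2). The variance bound then follows from Davydov's inequality $|\operatorname{cov}(Y,Y')|\le8\|Y\|_m\|Y'\|_m\,\alpha^{1-2/m}$, where $\alpha$ is the mixing coefficient of $Y$ and $Y'$ (Hall and Heyde, 1980, Corollary A.2). The rest of the proof is unchanged.

## 5 Discussion

We have characterised the worst-case MSEs that are attainable under 2-mixing. The negative results use the full generality of this assumption. The least favourable series depend on $T$, and we do not claim that they are strongly mixing at the same rate. Corollary 3.5 therefore does not conflict with the adaptive results cited in the introduction. It shows that Assumption 3.1 alone cannot yield such results.

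Two cases remain incomplete. For $p=\infty$ and a general sequence $\alpha$, the two parts of Theorem 3.2 differ by a factor of order $\log T$, although the minimax rate is exact. For unbounded responses we have only an upper bound.

## Appendix: Proofs

### A.1 Proofs: Nonparametric density estimation

The function $b\mapsto b^{2\sigma}\wedge V_D(b)$ increases up to $b^*(\sigma,D)$ and equals $V_D(b)$ beyond it. Hence
$$\Phi_\beta(D)=\sup\{b^{2\sigma}\wedge V_D(b):\ \sigma\in\mathcal S,\ \beta(\sigma)\le b\le1\},\qquad1\wedge V_D(1)\le\Phi_\beta(D)\le1.\tag{A.1}$$

**Lemma A.1.** *Let $V=V_D$ satisfy (3.2) and $V(b_J)\ge1$. Let $s\in\mathcal S$ and $|\theta|\le\Lambda$. Suppose that*
$$|\mathbb EY_j-\theta|\le Bb_j^s\quad\text{and}\quad\operatorname{var}(Y_j)\lesssim V(b_j),\qquad j=0,\dots,J.$$
*If $\hat\theta$ is obtained from Definition 3.1 with $Y_j$ in place of $\hat f_{b_j}$, then $\mathbb E|\hat\theta-\theta|^2\lesssim(p\wedge(J+1))\Psi_\beta(s,D)$.*

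*Proof.* Write $\Phi=\Phi_\beta(D)$. If $\Phi=1$, the bound $|\hat\theta-\theta|\le2\Lambda$ suffices. Otherwise $V(b_0)\le\Phi<V(b_J)$, so there is a smallest $k\ge1$ with $V(b_k)>\Phi$. By (3.2), $V(b_k)\le4^d\Phi$. If $\beta(\sigma)\le b_k$, then (A.1) forces $b_k^{2\sigma}\le\Phi$. Thus $\tau_k^2\le B^2\Phi$.

Put $\zeta_j=Y_j-\mathbb EY_j$ and $I_j=[Y_j-\tau_j,Y_j+\tau_j]$. Considering $b_j\ge\beta(s)$ and $b_j<\beta(s)$ separately, we find $Bb_j^s\le\tau_j+B\beta(s)^s$. Hence
$$\operatorname{dist}(\theta,I_j)\le|\zeta_j|+B\beta(s)^s.$$
Since $\theta_k\in I_k$, we have $|\theta_k-\theta|\le2\tau_k+\operatorname{dist}(\theta,I_k)$. Projection onto an interval gives $|\theta_j-\theta|\le|\theta_{j+1}-\theta|\vee\operatorname{dist}(\theta,I_j)$. It follows that
$$|\hat\theta-\theta|\le2\tau_k+B\beta(s)^s+\max_{j\le k}|\zeta_j|.$$
Finally, by (3.2) and $1-2^{-2d/p}\ge1/p$,
$$\mathbb E\max_{j\le k}\zeta_j^2\lesssim\sum_{j\le k}V(b_j)\le\big(p\wedge(J+1)\big)V(b_k).\tag{A.2}$$
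Combining these bounds proves the lemma. □

For the lower bound we first construct an array of labels in $\{-1,0,1\}$. We allow $N$ individuals, since this is needed in Section 4. For $0<\omega\le1/2$ and $|\delta|\le1$, let $\nu_\delta$ be the law with
$$\nu_\delta(\pm1)=\omega(1\pm\delta)/2,\qquad\nu_\delta(0)=1-\omega.$$
Inequalities between laws are inequalities between measures.

**Lemma A.2.** *Let $0<\delta\le1$ and $\omega\ge c_0\ge c_1\ge\dots\ge0$. Split the individuals into $N_0$ nonempty groups, and put $U=(N_0T\omega^2)^{-1}\sum_{t=0}^{T-1}c_t$. There is an array $(\xi_{t,i})_{t\in\mathbb Z,\,i\le N}$, stationary in $t$, with the following properties.*

*(a) Each label has law $\nu_0$, and the law of the array is unchanged when all signs are reversed.*

*(b) The labels $\xi,\xi'$ at distinct sites $(t,i),(t',i')$ satisfy*
$$0\le\operatorname{cov}(|\xi|,|\xi'|)\le c_{|t-t'|}/4,\qquad0\le\mathbb E\xi\xi'\le c_{|t-t'|}/2.$$
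*Both quantities vanish if $i$ and $i'$ are in different groups.*

*(c) The law of $(\xi_{t,i})_{1\le t\le T,\,i\le N}$ is at least $2^{-8}(1\wedge U/\delta^2)\,\nu_\delta^{\otimes NT}$.*

*Proof.* If $c_0=0$, take independent labels. Otherwise let $\ell=\lceil\log_2T\rceil$ and $n=2^{\ell+1}$, so that $2T\le n<4T$. We first define a law on the sites $\{1,\dots,n\}\times\{1,\dots,N\}$.

*Step 1: partitions.* For $k=0,\dots,\ell$, cut $\{1,\dots,n\}$ into intervals of length $2^k$. A $k$-cell is the product of such an interval and a group. There are $m_k=N_0n/2^k\ge2$ of them. Put
$$\mu_k=c_{2^k-1}-c_{2^{k+1}-1}\quad(k<\ell),\qquad\mu_\ell=c_{2^\ell-1},\qquad W=\frac1{\omega^2}\sum_{k=0}^\ell\frac{\mu_k}{m_k}.$$
Then $\sum_k\mu_k=c_0\le\omega$. Moreover
$$\sum_{t<T}c_t\le\sum_k2^kc_{2^k-1}\le2\sum_k2^k\mu_k,$$
so $W\ge U/8$.

*Step 2: balanced laws.* Let $\pi_k=\omega\vee m_k^{-1}\le1/2$. Define a law $P_k$ as follows.

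- Declare the $k$-cells active independently with probability $\pi_k$.
- Give the active cells marks $\pm1$, uniformly among the assignments whose sum has the smallest absolute value. Give the other cells the mark $0$.
- Independently at each site, keep the mark of its cell with probability $\omega/\pi_k$, and otherwise put $0$.

This law is symmetric under reversal of signs and has marginals $\nu_0$. For distinct sites in the same cell,
$$\mathbb E|\xi\xi'|=\mathbb E\xi\xi'=\omega^2/\pi_k.$$
The squared sum of the marks is $1$ if the number of active cells is odd, and $0$ otherwise. Its expectation is therefore $o_k=\{1-(1-2\pi_k)^{m_k}\}/2\le1/2$. The marks are exchangeable, so for sites in different cells
$$\mathbb E|\xi\xi'|=\omega^2,\qquad\mathbb E\xi\xi'=-e_k,\qquad e_k=\frac{\omega^2}{\pi_k^2}\cdot\frac{m_k\pi_k-o_k}{m_k(m_k-1)}.$$
Since $m_k\pi_k\ge1$ and $m_k\ge2$,
$$\frac{\omega^2}{2m_k\pi_k}\le e_k\le\frac{2\omega^2}{m_k\pi_k}\le\frac{\omega^2}{\pi_k}.\tag{A.3}$$

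*Step 3: cancellation.* Put
$$\lambda=\frac14\Big(1\wedge\frac{\delta^2}W\Big),\qquad w_k=\frac{\lambda\mu_k\pi_k}{\omega^2},\qquad\eta=\frac{\sum_kw_ke_k}{2\delta^2\omega^2}.$$
From $\pi_k\le\omega+1/m_k$ we get $\sum_kw_k\le\lambda(1+W)\le1/2$. By (A.3), $\lambda W/(4\delta^2)\le\eta\le\lambda W/\delta^2$, and so
$$\tfrac1{16}(1\wedge W/\delta^2)\le\eta\le\tfrac14.$$
Consequently
$$P=\eta\,\nu_\delta^{\otimes Nn}+\eta\,\nu_{-\delta}^{\otimes Nn}+\sum_kw_kP_k+\Big(1-2\eta-\sum_kw_k\Big)\nu_0^{\otimes Nn}$$
is a probability measure, and it satisfies (a).

For two distinct sites, let $\mathcal K$ be the set of $k$ for which they share a $k$-cell. The first two components of $P$ contribute $2\eta\delta^2\omega^2=\sum_kw_ke_k$ to $\mathbb E\xi\xi'$. This cancels the terms with $k\notin\mathcal K$ exactly. Hence
$$\mathbb E\xi\xi'=\sum_{k\in\mathcal K}w_k\Big(\frac{\omega^2}{\pi_k}+e_k\Big),\qquad\operatorname{cov}(|\xi|,|\xi'|)=\sum_{k\in\mathcal K}w_k\Big(\frac{\omega^2}{\pi_k}-\omega^2\Big).$$
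These quantities are nonnegative, and at most $2\lambda\sum_{\mathcal K}\mu_k$ and $\lambda\sum_{\mathcal K}\mu_k$ respectively. For $k\in\mathcal K$ we have $2^k-1\ge|t-t'|$, so telescoping gives $\sum_{\mathcal K}\mu_k\le c_{|t-t'|}$. For different groups $\mathcal K$ is empty. Since $\lambda\le1/4$, (b) holds under $P$.

*Step 4: stationarity.* Place independent copies of $P$ on consecutive time intervals of length $n$. Shift time by an independent variable which is uniform on $\{0,\dots,n-1\}$. The resulting array is stationary. Given the shift, the marginals are $\nu_0$ and labels in different copies are independent, so (a) and (b) are preserved.

The times $1,\dots,T$ fall in a single copy with probability $(n-T+1)/n\ge1/2$. The law in (c) is therefore at least $(\eta/2)\nu_\delta^{\otimes NT}$, and $\eta/2\ge2^{-8}(1\wedge U/\delta^2)$. □

We next turn the labels into observations. Fix two infinitely differentiable functions with compact support:

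- a probability density $\psi_0\le1$ which equals $1$ near the origin;
- a function $\psi$ supported in $(-1/2,1/2)^d$, with $|\psi|\le1$, $\psi(0)=1$ and $\int\psi=0$.

For $b,\delta\in(0,1]$ put
$$f_0(y)=h\psi_0(h^{1/d}(y-z)),\qquad\psi_b(y)=\psi((y-z)/b),\qquad f_{b,\delta}=f_0+h\delta\psi_b.$$
For $\sigma\in(0,r]$, the Taylor remainders of degree $\lceil\sigma\rceil-1$ of $\psi_0$ and $\psi$ are at most $C|y-x|^{\lceil\sigma\rceil}$ when $|y-x|\le1$, and at most $C|y-x|^{\lceil\sigma\rceil-1}$ otherwise. Here $C$ does not depend on $\sigma$. Thus they are at most $C|y-x|^\sigma$ for all $x,y$. By scaling, for $h\le1$ the remainders of $f_0$ and of $hb^\sigma\psi_b$ are at most $hC|y-x|^\sigma$.

Choose $h_0\le1/2$ so that $2h_0C\le\Delta$, $2h_0\le\Lambda$ and $\psi_0(x)=1$ for $|x|\le h_0^{1/d}$. For $h\le h_0$ we then have $f_0=h$ on $z+[-1/2,1/2]^d$, each $f_{b,\delta}$ is a density, and
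$$f_0,\quad hb^\sigma\psi_b,\quad f_{b,b^\sigma}\ \in\mathfrak G_\sigma\qquad\text{for all }\sigma\in(0,r],\ b\in(0,1].\tag{A.4}$$
In this subsection we take $h=h_0$.

**Lemma A.3.** *For every $D$ and all $b,\delta\in(0,1]$ there is a stationary series with marginal density $f_0$ which satisfies Assumption 3.1, and for which the law of $(Z_1,\dots,Z_T)$ is at least*
$$2^{-8}\big(1\wedge V_D(b)/\delta^2\big)\,f_{b,\delta}^{\otimes T}.$$

*Proof.* Put $u=b^d$, $\omega=hu$ and $\mathcal C=z+[-b/2,b/2]^d$. Apply Lemma A.2 with $N=1$ and $c_t=h\gamma_t(b)$. Then $U=V_D(b)/h\ge V_D(b)$. Define
$$a_1=\frac{\mathbf 1_{\mathcal C}}u-\frac{f_0\mathbf 1_{\mathcal C^c}}{1-\omega},\qquad a_2=\frac{\psi_b}u.$$
Both functions have integral zero and are bounded in absolute value by $1/u$. Also $\|a_1\|_1=2$ and $\|a_2\|_1\le1$.

Given the labels, draw the $Z_t$ independently with densities
$$f_0+(|\xi_t|-\omega)a_1+\xi_ta_2.$$
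This equals $(\mathbf 1_{\mathcal C}\pm\psi_b)/u$ if $\xi_t=\pm1$, and $f_0\mathbf 1_{\mathcal C^c}/(1-\omega)$ if $\xi_t=0$, so it is a density. Its average under $\nu_0$ is $f_0$, and its average under $\nu_\delta$ is $f_{b,\delta}$. The claims about the marginal density and the law of the sample therefore follow from (a) and (c).

By the symmetry in (a), $\mathbb E(|\xi_0|-\omega)\xi_t=\mathbb E(|\xi_t|-\omega)\xi_0=0$. Hence, for $t\ge1$,
$$f^{(0,t)}-f_0\otimes f_0=\operatorname{cov}(|\xi_0|,|\xi_t|)\,a_1\otimes a_1+\mathbb E(\xi_0\xi_t)\,a_2\otimes a_2.\tag{A.5}$$
For every Borel set $E$ we have $|\int_Ea_j|\le\|a_j\|_1/2\le1$. By (b), the mixing coefficient is therefore at most $c_t\le\alpha_t$. Further,
$$\|a_j\otimes a_j\|_p=\|a_j\|_p^2\le\|a_j\|_1^{2/p}u^{-(1+q)}.$$
So the $L^p$ norm of (A.5) is at most $c_tu^{-(1+q)}\le M$. □

**Proof of Theorem 3.2.** Part (i) follows from Lemma A.1, Proposition 3.1 and (2.1), because $V_D(b_J)\ge1/(Tb_J^d)\ge1$.

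For (ii), let $\varepsilon(\sigma)^2$ be the worst-case MSE of $\tilde f$ over independent samples with density in $\mathfrak G_\sigma$. It is positive, since $f_{1,1}$ is absolutely continuous with respect to $f_0$ and the two differ at $z$. Define
$$\beta(\sigma)=1\wedge(2\varepsilon(\sigma)/h)^{1/\sigma}.$$
This schedule does not depend on $D$. Fix $s$ and $D$, and write $R=R(\tilde f;s,D)$. Independent samples satisfy Assumption 3.1, so
$$R\ge\varepsilon(s)^2\ge h^2\beta(s)^{2s}/4.\tag{A.6}$$

Suppose that $2\varepsilon(\sigma)\le h$ and $\beta(\sigma)\le b\le1$. Put $\delta=b^\sigma$, so that $h\delta\ge2\varepsilon(\sigma)$. Under independent sampling from $f_{b,\delta}\in\mathfrak G_\sigma$, Minkowski's inequality gives
$$\mathbb E|\tilde f-f_0(z)|^2\ge(h\delta-\varepsilon(\sigma))^2\ge h^2\delta^2/4.$$
The series of Lemma A.3 has marginal density $f_0$, which belongs to $\mathfrak G_s$ by (A.4). Evaluating the risk at this series yields
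$$R\ge2^{-8}\big(1\wedge V_D(b)/\delta^2\big)\,h^2\delta^2/4=2^{-10}h^2\{b^{2\sigma}\wedge V_D(b)\}.\tag{A.7}$$

If instead $2\varepsilon(\sigma)>h$, then $\beta(\sigma)=1$, and $\sigma$ contributes only the value $1\wedge V_D(1)$ to (A.1). When $2\varepsilon(s)\le h$, this value is covered by (A.7) with $\sigma=s$ and $b=1$. Otherwise (A.6) gives $R\ge h^2/4$. In all cases $R\ge2^{-10}h^2\Phi_\beta(D)$. Together with (A.6) this gives $R\ge2^{-11}h^2\Psi_\beta(s,D)$. □

**Proof of Remark 3.2.** Only (A.2) has to be improved. Comparing the sum in (3.1) with an integral gives
$$V_D(b)\asymp(Tb^d)^{-1}+H(Tb^{2d/\mathfrak v}),\qquad H(x)=\frac1x\int_0^x(1\wedge y^{-\mathfrak v})\,dy.$$
If $Tb_k^{2d/\mathfrak v}\le1$, then $\Phi\ge4^{-d}V_D(b_k)\gtrsim1$, and the bound $4\Lambda^2$ on the risk suffices. Otherwise we use that, for $x\ge1$, $H(x)$ is of order $x^{-(\mathfrak v\wedge1)}$, with an extra factor $1+\log x$ when $\mathfrak v=1$. Hence $H(\lambda x)\lesssim\lambda^{-(\mathfrak v\wedge1)/2}H(x)$ for $\lambda,x\ge1$. Summing two geometric series gives $\sum_{j\le k}V_D(b_j)\lesssim V_D(b_k)$. □

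**Proof of Corollary 3.3.** Let $\mathcal S=\{s\}$. By (3.3), every schedule has $\Psi_\beta\ge\varrho$, so Theorem 3.2(ii) gives the lower bound. By Proposition 3.1, it is attained by $\hat f_{b^*}$ truncated to $[-\Lambda,\Lambda]$.

For $\beta=T^{-1/(2s+d)}$ we have $\beta^{2s}=1/(T\beta^d)\le V_D(\beta)$. Hence $\beta^{2s}\le\varrho$ by (3.3), and so $\Psi_\beta\le2\varrho$. Now apply Theorem 3.2(i). □

**Proof of Corollary 3.4.** Put $L=b^{-d(1+q)/\mathfrak v}$. For $t\ge1$ we have $\gamma_t(b)\asymp(L\vee t)^{-\mathfrak v}$. If $L\le T/2$, then $\sum_{t=1}^{T-1}\gamma_t(b)$ is of order $L^{1-\mathfrak v}$, $\log(T/L)$ or $T^{1-\mathfrak v}$, according as $\mathfrak v>1$, $\mathfrak v=1$ or $\mathfrak v<1$. In these three cases $V_D(b)$ is of order
$$T^{-1}b^{-d\kappa},\qquad T^{-1}b^{-2d}\log(T/L),\qquad T^{-\mathfrak v}b^{-2d}.$$
Choose $b$ so that $b^{2s}$ equals the stated rate. Then $L\le T^{1-c}$ for some $c>0$ and all large $T$. For $\mathfrak v>1$ this follows from $\kappa\ge(1+q)/\mathfrak v$, and for $\mathfrak v\le1$ from $1+q\le2$. Hence $V_D(b)\asymp b^{2s}$. The result follows from (3.3) and Corollary 3.3. □

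**Proof of Corollary 3.5.** Take $\beta$ from Theorem 3.2(ii) with $\mathcal S=(0,r]$, and put $\Phi=\Phi_\beta(D)$. If $\Phi=1$, any $b$ will do. Otherwise $V_D(1)\le\Phi$, and we can choose $b$ with $V_D(b)=2\Phi$. For each $s$, either $b<\beta(s)$, or (A.1) gives $b^{2s}\le\Phi$. Thus $b^{2s}+V_D(b)\le3\Psi_\beta(s,D)$. The last claim follows from Proposition 3.1. □

**Proof of Corollary 3.6.** Let $\mathcal S$ be the set of smoothness values in $\Theta$. Since $\alpha_t\to0$, we have $V_D(b)\to0$ for fixed $b$. Therefore $b^*\to0$, and $\varrho=V_D(b^*)$ for large $T$. By Theorem 3.2, the required estimators exist if and only if there are schedules with $\Psi_\beta=O(\varrho)$ on $\Theta$.

Suppose (3.5) holds, and put $\beta(s)=\min\{b^*(s,D):(s,D)\in\Theta\}$. Let $(s,D)\in\Theta$. Then $\beta(s)^{2s}\le\varrho(s,D)$. For $\sigma\ge s$ we have $\varrho(\sigma,D)\le\varrho(s,D)$. For $\sigma<s$, (3.5) and (3.2) give $V_D(\beta(\sigma))=O(\varrho(s,D))$. Hence $\Psi_\beta=O(\varrho)$.

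Conversely, suppose $\Psi_\beta=O(\varrho)$ on $\Theta$. Take two pairs as in (3.5), write $b'=b^*(s',D')$, and let $p'$ be the exponent in $D'$. Then
$$\beta(s)=O(b^*(s,D)),\qquad\varrho(s,D')\wedge V_{D'}(\beta(s))=O(V_{D'}(b')).$$
For fixed $\lambda\in(0,1)$, applying (3.3) at $\lambda b'$ and then (3.2) gives
$$\varrho(s,D')/V_{D'}(b')\ge\lambda^{2s}(b')^{2s-2s'}\wedge\lambda^{-2d/p'}.$$
Since $b'\to0$ and $\lambda$ is arbitrary, this ratio tends to infinity. Hence $V_{D'}(\beta(s))=O(V_{D'}(b'))$. By (3.2), $b'=O(\beta(s))=O(b^*(s,D))$. □

### A.2 Proofs: Nonparametric regression and panel time series

**Proof of Theorem 4.1.** *Upper bound.* Let $\bar f$ and $\bar g$ be the averages of the $f_i$ and the $g_i$. Both belong to $\mathfrak G_s$. Also $\bar f(z)\ge h$ and $\varphi(z)=\bar g(z)/\bar f(z)$, so $|\varphi(z)|\le\Lambda/h$.

The three covariance bounds in Proposition 3.1 apply to the summands of $\hat f_b$ and $\hat g_b$, using $F$ and $G$ respectively. They give a multiple of $b^{-2d}\gamma_{|t-t'|}(b)$ within an individual, and of $b^{-2d}\gamma'_{|t-t'|}(b)$ between individuals. Thus both variances are $\lesssim V_D(b)$. The function (4.1) satisfies (3.2) and $V_D(b_J)\ge1$, so Lemma A.1 applies to $\hat f^\beta$ and $\hat g^\beta$. Part (i) now follows from
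$$|\hat\varphi^\beta-\varphi(z)|\le h^{-1}\big\{|\hat g^\beta-\bar g(z)|+|\varphi(z)|\,|\hat f^\beta-\bar f(z)|\big\}.$$

*Lower bound.* Fix $b,\delta\in(0,1]$, and let $u,\omega,a_1,a_2$ be as in Lemma A.3. Apply Lemma A.2 in one of two ways:

- with $N$ groups of one individual and $c_t=h\gamma_t(b)$;
- with a single group and $c_t=h\gamma'_t(b)$.

By (4.1), one of these choices has $U\ge V_D(b)/2$, and we use that one. Given the labels, draw the pairs $(X,Z)\in\{-1,1\}\times\mathbb R^d$ independently with densities
$$(x,y)\mapsto\tfrac12\big\{f_0(y)+(|\xi|-\omega)a_1(y)+x\,\xi\,a_2(y)\big\}.$$
The resulting panel has $f_i=f_0$ and $\varphi=0$.

The joint density of two observations satisfies the analogue of (A.5), with $a_1(y)/2$ and $xa_2(y)/2$ in place of $a_1$ and $a_2$. These functions have the same integrals and $L^1$ norms as before, so the mixing coefficient is at most $c_{|t-t'|}$. Moreover
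$$F=\operatorname{cov}(|\xi|,|\xi'|)\,a_1\otimes a_1,\qquad G=\mathbb E(\xi\xi')\,a_2\otimes a_2,$$
and both have $L^p$ norm at most $c_{|t-t'|}u^{-(1+q)}$. Two observations in different groups are independent. Since $\alpha'_t\le\alpha_t$, either choice gives a panel satisfying Assumption 4.1 for every $s$.

Independent labels with law $\nu_\delta$ produce an independent sample with design density $f_0$ and regression function $\delta\psi_b$. By (A.4), for $\delta=b^\sigma$ this sample satisfies Assumption 4.1 with smoothness $\sigma$. By Lemma A.2(c), the law of the observed panel is at least $2^{-9}(1\wedge V_D(b)/\delta^2)$ times the law of this sample.

This statement replaces Lemma A.3 in the proof of Theorem 3.2(ii). The two values of $\varphi(z)$ now differ by $\delta$ in place of $h\delta$. With $\beta(\sigma)=1\wedge(2\varepsilon(\sigma))^{1/\sigma}$, that proof gives
$$R\ge\beta(s)^{2s}/4\qquad\text{and}\qquad R\ge2^{-11}\Phi_\beta(D),$$
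which is part (ii). The proof of Corollary 3.3 applies with $NT$ in place of $T$, using the ratio formed from the truncated $\hat g_{b^*}$ and $\hat f_{b^*}$. □

**Proof of Corollary 4.2.** Let $b=T^{-1/(2s+d\bar\kappa)}$. As in the proof of Corollary 3.4, the part of (4.1) involving $\gamma'_t$ is of order $T^{-1}b^{-d\bar\kappa}=b^{2s}$. Since $\gamma_t(b)\le b^d$, the other part is at most $1/(Nb^d)\le b^{2s}$. By (3.3), $\varrho\asymp b^{2s}$, and Theorem 4.1 completes the proof. □
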